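# Exploiting Higher-Order Smoothness in Contextual Convex Optimization: Dimension-Free Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual stochastic convex optimization, a learner uses $n$ context–outcome pairs to choose a decision for each new $p$-dimensional context. Exploiting Hölder smoothness of order $\beta>2$ in the context calls for signed sample weights, which make the empirical problem non-convex. We determine what can be achieved with guarantees that do not depend on the dimension of the decision. If the *expected subgradient* is $\beta$-Hölder, one pass of gradient descent on signed estimators attains the optimal regret $n^{-\beta/(2\beta+p)}$, or $n^{-2\beta/(2\beta+p)}$ under strong convexity. If only the *expected loss* is $\beta$-Hölder, the minimax regret is $n^{-s/(2s+p)}$ for a possibly smaller order $s$. For Lipschitz losses, $s=\min\{\beta,2\}$, so no algorithm benefits from more than two derivatives. For losses with Lipschitz gradients, $s=\max\{\min\{\beta,2\},\beta/2\}$. Our upper and lower bounds match up to constants for every value of the gradient Lipschitz constant.

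## 1 Introduction

Many decisions are made after observing side information. A retailer, for example, sets inventory levels for thousands of products after seeing a few covariates such as price and weather [1, 2]. The cost is typically convex in the decision, while its dependence on the context is unknown. The context may have low dimension even when the decision has very high dimension.

A standard approach assigns weights to past samples according to their contexts and minimizes the weighted loss [2]. Nonnegative weights preserve convexity, but they cannot cancel the second-order term of the bias. Local polynomial weights cancel terms of any order and attain the regression rate $n^{-\beta/(2\beta+p)}$ [3], but some of them are negative. Hong et al. [4] recently called this the *convexity–efficiency dilemma*. They proved that a broad class of nonnegative weighting rules has regret $\Omega(n^{-4/(4+p)})$ on strongly convex problems, however smooth the dependence on the context.

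There is a second difficulty. Without contexts, stochastic convex optimization has error $O(n^{-1/2})$ in every dimension [5]. The usual analysis of a signed empirical objective relies on uniform convergence and loses this property. Both difficulties disappear for linear losses, where it suffices to estimate a conditional mean [6]. We therefore ask: *for general convex losses, how much smoothness in the context can be exploited without paying for the dimension of the decision?*

We answer this question for every order of smoothness. Write
$$\rho_n(s)=n^{-s/(2s+p)}.$$
The dimension-free minimax rates are as follows.

| What is $\beta$-Hölder in the context | Losses | Minimax regret |
|---|---|---|
| expected subgradient | convex, Lipschitz | $\rho_n(\beta)$ |
| expected subgradient | strongly convex, Lipschitz | $\rho_n(\beta)^2$ |
| expected loss | convex, Lipschitz | $\rho_n(\min\{\beta,2\})$ |
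| expected loss | convex, Lipschitz, with Lipschitz gradients | $\rho_n(\max\{\min\{\beta,2\},\beta/2\})$ |

In the first two rows, the dilemma is avoided by an algorithm that evaluates at most one subgradient per sample for each decision. In the third row, the second-order barrier applies to *all* algorithms, whatever their running time. In the last row, the rate is constant on $2\le\beta\le4$ and then improves again.

**Technical Contribution.** The upper bounds rest on two observations. First, the sample can be divided into small interpolation stencils, each giving a nearly unbiased subgradient of the target risk (Remark 2). Second, piecewise-constant decisions already have second-order bias on average (Remark 3). Our main contribution is the lower bound. We use secret sharing to build a random convex function whose mean is almost linear, although $n$ draws reveal almost nothing about the linear part. We then combine such functions so that the risk is almost a quadratic polynomial in the context, yet useful information about a decision is available only near its own context (Remark 4).

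## 2 Problem Formulation

**Problem Setup.** Contexts lie in $\mathcal X=[0,1]^p$. The decision set $\mathcal W\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most one. The outcome space is arbitrary. The loss $f(w;z)$ is known and convex in $w$, and has a measurable subgradient $g(w;z)$ with $\|g(w;z)\|\le1$. We call the loss *$\kappa$-smooth* if every $g(\cdot;z)$ is $\kappa$-Lipschitz. Here $\kappa\in[1,\infty]$, and $\kappa=\infty$ imposes no condition.

The learner observes i.i.d. pairs $(X_i,Z_i)_{i\le n}$ from an unknown distribution. The context has an unknown density with values in $[\mu_0,\mu_1]$, where $0<\mu_0\le1\le\mu_1$. Define the risk, assumed finite, and its subgradient by
$$R(x,w)=\mathbb E[f(w;Z)\mid X=x],\qquad \bar g(x,w)=\mathbb E[g(w;Z)\mid X=x].$$

Let $\ell_\beta=\lceil\beta\rceil-1$. A scalar- or vector-valued function $\phi$ is *$\beta$-Hölder* if its partial derivatives of orders $1,\dots,\ell_\beta$ have norm at most one, and
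$$\|\partial^\alpha\phi(x)-\partial^\alpha\phi(x')\|\le\|x-x'\|^{\beta-\ell_\beta}\quad\text{whenever }|\alpha|=\ell_\beta.$$
We study two assumptions separately.

**Assumption 1 (Smooth subgradient).** For every $w$, the map $\bar g(\cdot,w)$ is $\beta$-Hölder.

**Assumption 2 (Smooth risk).** For every $w$, the map $R(\cdot,w)$ is $\beta$-Hölder.

**Performance Measure.** Let $R^*(x)=\min_wR(x,w)$ and $\mathcal E(x,w)=R(x,w)-R^*(x)$. The regret of a learned policy $\hat w$ is
$$\mathrm{Reg}_n=\mathbb E\,\mathcal E(X,\hat w(X)),$$
where the expectation is over the data, the learner's randomness and a fresh context $X$. The constants $C,c$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $p,\beta,\mu_0,\mu_1$. In particular, they do not depend on $n$, $d$ or $\kappa$.

**Remark 1 (The two assumptions).** Assumption 1 holds for every loss if the conditional law of $Z$ is $\beta$-Hölder in total variation norm. It also holds for linear losses with a Hölder conditional mean. Assumption 2 is the usual nonparametric condition on the mean cost of each action; see, e.g., [7]. Integrating along segments shows that Assumption 1 implies Assumption 2 for the centered loss $f(w;z)-f(w_0;z)$, for any fixed $w_0\in\mathcal W$.

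## 3 Proposed Approach

We first describe the algorithm and analyze it under Assumption 1. We then turn to Assumption 2 and to unknown smoothness.

### 3.1 Gradient Descent with Signed Risk Estimators

**Interpolation Stencils.** A sample with a negative weight moves the iterate in the wrong direction. We therefore group the samples so that the bias cancels within every update.

**Lemma 1.** *For every integer $\ell\ge0$ there are a number $\Lambda\ge1$ and disjoint closed cubes $B_1,\dots,B_J\subseteq[0,1]^p$ of positive volume, depending only on $(\ell,p)$, with the following property. For any $u_j\in B_j$ and $u\in[0,1]^p$, there is a unique $a\in\mathbb R^J$ such that $\sum_ja_jP(u_j)=P(u)$ for all polynomials $P$ of total degree at most $\ell$. This vector satisfies $\|a\|_1\le\Lambda$.*

For $\ell=0$ we take $J=\Lambda=1$ and $B_1=[0,1]^p$.

**Algorithm 1: Stencil SGD**, with degree $\ell$, cell width $h$ such that $1/h\in\mathbb N$, and query $x$.

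1. Partition $\mathcal X$ into cubes of side $h$. Rescale $B_1,\dots,B_J$ into the cell containing $x$.
2. For each $j$, list in index order the samples whose contexts fall in the rescaled $B_j$. Let $N$ be the length of the shortest list.
3. For $t\le N$, the $t$-th entries $(X_{tj},Z_{tj})_{j\le J}$ form a *stencil*. Let $a_{tj}$ be its weights from Lemma 1 for the point $x$.
4. Starting from a fixed $w_1\in\mathcal W$, and with $\eta_t=1/(\Lambda\sqrt N)$, update
$$w_{t+1}=\Pi_{\mathcal W}[w_t-\eta_t\hat g_t],\qquad \hat g_t=\sum_ja_{tj}\,g(w_t;Z_{tj}).$$
5. Return the average of $w_1,\dots,w_N$, or $w_1$ if $N=0$.

**Remark 2 (Non-convexity).** The estimator $\sum_ja_{tj}f(\cdot;Z_{tj})$ is generally non-convex. Stochastic gradient descent needs convexity only of the mean [5], a fact applied to signed risk estimators by Natarajan et al. [8] for label noise and by Bai et al. [9] for label shift. Here even the mean may be non-convex. What matters is the bias
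$$b_t(w)=\sum_ja_{tj}\,\bar g(X_{tj},w)-\bar g(x,w).$$

**Lemma 2.** *Suppose $\langle b_t(w),u-w\rangle\le B$ for every stencil and all $w,u\in\mathcal W$. Then*
$$\mathbb E\,\mathcal E(x,\hat w(x))\le B+C(nh^p)^{-1/2},$$
*where $C$ may also depend on $\ell$.*

**Theorem 1.** *Under Assumption 1, take $\ell=\ell_\beta$ and $h\asymp n^{-1/(2\beta+p)}$.*

*(i) Stencil SGD satisfies $\mathrm{Reg}_n\lesssim\rho_n(\beta)$.*

*(ii) Suppose every $R(x,\cdot)$ is $\lambda$-strongly convex. With $\eta_t=4/(\lambda(t+1))$ and averaging weights proportional to $t$, it satisfies $\mathrm{Reg}_n\lesssim\rho_n(\beta)^2/\lambda$.*

*Both rates are minimax optimal in $n$, already for $d=1$.*

The proofs are in Appendix B. For every $\beta>2$, part (ii) is polynomially faster than the barrier $n^{-4/(4+p)}$ for nonnegative weights.

### 3.2 Learning When Only the Risk Is Smooth

Under Assumption 2, a stencil approximates the values of the risk, but its subgradients can have much larger bias.

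**Theorem 2.** *Under Assumption 2 with a $\kappa$-smooth loss, Stencil SGD satisfies*
$$\mathrm{Reg}_n\lesssim(nh^p)^{-1/2}+\begin{cases}h^{\min\{\beta,2\}}&\text{for }\ell=0,\\ \sqrt{\kappa h^\beta}&\text{for }\ell=\ell_\beta.\end{cases}$$
*The best choice of $(\ell,h)$ therefore gives $\mathrm{Reg}_n\lesssim\mathfrak r_n(\beta,\kappa)$, where*
$$\mathfrak r_n(\beta,\kappa)=\min\Big\{\rho_n(\min\{\beta,2\}),\ \ \kappa^{\frac p{2\beta+2p}}\rho_n(\beta/2)\Big\}.\tag{1}$$
*Without any smoothness of the loss, a randomized variant achieves $\mathrm{Reg}_n\lesssim\mathfrak r_n(\beta,d)$.*

**Remark 3 (Second-order bias of histograms).** For $\ell=0$, the policy is constant on each cell, so its pointwise bias can be of order $h$. When $\beta\geq2$, however, $R^*$ is concave up to a quadratic term, and its total curvature is bounded. This makes the average bias $O(h^2)$. A one-parameter form of this phenomenon is known for solution paths [10].

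The best parameters depend on $\beta$, on $\kappa$, and on which assumption holds. A standard two-layer procedure removes this dependence.

**Base-algorithm.** Use half of the sample to define a Stencil SGD policy for each pair $(\ell,2^{-i})$ with $0\le\ell,i\le\lceil\log_2n\rceil$.

**Meta-algorithm.** Return the policy with the smallest empirical loss on the other half.

**Corollary 1.** *This procedure has regret $O(\rho_n(\beta))$ under Assumption 1 and $O(\mathfrak r_n(\beta,\kappa))$ under Assumption 2, simultaneously for all $\beta$ and $\kappa$.*

Both results are proved in Appendix C.

## 4 Minimax Optimality

Our main result shows that (1) cannot be improved.

**Theorem 3.** *Let $\beta>0$, $\kappa\in[1,\infty]$ and $n\ge1$. There are a decision set and a $\kappa$-smooth convex loss such that every learner has*
$$\mathrm{Reg}_n\gtrsim\mathfrak r_n(\beta,\kappa)$$
*under some distribution that has uniform contexts and satisfies Assumption 2. The dimension satisfies $d\lesssim n^4\bar\kappa^2$, where $\bar\kappa=\min\{\kappa,\max\{1,n^{(\beta-4)/(4+p)}\}\}$.*

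Taking $\kappa=\infty$ and $\kappa=1$ gives the last two rows of the table. A large dimension is necessary: for $\beta>4$, the last claim of Theorem 2 beats $\rho_n(2)$ whenever $d=o(n^{(\beta-4)/(4+p)})$.

**Masking a Linear Function.** Let $q>n$ be prime. For each polynomial $\pi$ over $\mathbb F_q$ of degree at most $n$, define the Kautz–Singleton vector [11]
$$v_\pi=q^{-1/2}\sum_{\alpha\in\mathbb F_q}e_{(\alpha,\pi(\alpha))}\in\mathbb R^{q^2}.$$
These are unit vectors, and $0\le\langle v_\pi,v_{\pi'}\rangle\le n/q$ for $\pi\ne\pi'$. Let $\mathcal Y$ be their convex hull.

As in Shamir's scheme [12], a *share* of $\pi$ is a pair $(\alpha,\pi(\alpha))$. We draw $\alpha$ uniformly from $\mathbb F_q$. The share alone determines the *mask* and its Moreau envelope,
$$M(y)=\max\Big\{0,\max_{\pi':\,\pi'(\alpha)=\pi(\alpha)}\langle v_{\pi'},y\rangle\Big\},\qquad M^\theta(y)=\min_{y'\in\mathbb R^{q^2}}\Big\{M(y')+\frac{\|y-y'\|^2}{2\theta}\Big\}.$$

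**Lemma 3.** *Let $\theta\ge2n/q$.*

*(i) The function $M^\theta$ is convex, nonnegative and $1$-Lipschitz, with a $(1/\theta)$-Lipschitz gradient. It is at most one on $\mathcal Y$.*

*(ii) For every $\pi$ and $y\in\mathcal Y$, we have $\mathbb E_\alpha|M^\theta(y)-\langle v_\pi,y\rangle|\le\theta$.*

*(iii) If $\pi$ is uniform and $\hat y\in\mathcal Y$ is computed from $n$ shares and independent randomness, then $\mathbb E\langle v_\pi,\hat y\rangle\le2n/q$.*

**Remark 4 (Why distant samples do not help).** Substituting a mask into a convex *nondecreasing* function preserves convexity. Thus a penalty along a secret direction can be hidden. In our construction, the slope along the secret direction of a cell centered at $c$ is proportional to $\|x-c\|^2-r^2/16$. This slope is a polynomial in $x$, but it is negative only near $c$. At all other contexts the direction is masked. A gating variable allows all cells to carry independent secrets while the Lipschitz constant stays bounded. Appendix D gives the full proof.

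## 5 Conclusion

We determined the dimension-free minimax regret of contextual stochastic convex optimization for every Hölder order. Smoothness of the expected subgradient can be exploited fully and efficiently. Under smoothness of the risk alone, the rate is (1), and for Lipschitz losses a histogram policy is optimal.

Two questions remain. One is the exact dependence on $d$ in intermediate dimensions. The other is the rate under Assumption 2 for non-smooth, strongly convex losses, which our construction does not cover.

## References

[1] G.-Y. Ban and C. Rudin. The big data newsvendor: Practical insights from machine learning. *Operations Research*, 2019.

[2] D. Bertsimas and N. Kallus. From predictive to prescriptive analytics. *Management Science*, 2020.

[3] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

[4] L. J. Hong, W. Huang, and X. Li. Contextual decision making: Predictive or generative. arXiv:2610.32584, 2026.

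[5] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

[6] Y. Hu, N. Kallus, and X. Mao. Fast rates for contextual linear optimization. *Management Science*, 2022.

[7] A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

[8] N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[9] Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama, and Z.-H. Zhou. Adapting to online label shift with provable guarantees. *NeurIPS*, 2022.

[10] J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.

[11] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 1964.

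[12] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[13] H. Cardot, P. Cénac, and P.-A. Zitt. Recursive estimation of the conditional geometric median in Hilbert spaces. *Electronic Journal of Statistics*, 2012.

[14] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

[15] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[16] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

[17] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

[18] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

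[19] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

## A Related Work and Discussion

**Contextual Optimization.** Weighted empirical minimization is studied in [1, 2]. The closest work is Hong et al. [4], whose lower bound concerns nonnegative weighting rules and who also consider generative alternatives. Theorem 1 does not estimate the conditional law and places no restriction on the outcome space. Theorem 3 applies to every learner, including generative ones, under the weaker Assumption 2.

Hu et al. [6] analyze local polynomial regression for linear losses. Akhavan et al. [7] treat convex losses with bandit feedback and Hölder continuous dependence on the context. Kernel-weighted stochastic approximation is an established technique, used for instance for conditional medians in Hilbert spaces [13].

**High-Dimensional Convex Learning.** Uniform convergence fails in stochastic convex optimization [14]. Feldman [15] established a strong form of this failure using maxima over random subsets of a nearly orthogonal family, and our mask has the same form. Those examples defeat empirical risk minimization but are learnable by gradient descent. Our construction defeats all learners.

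**Approximately Convex Optimization.** A stencil's mean is uniformly close to a convex function. Query lower bounds for such functions appear in [16, 17], and [17] uses randomized smoothing for an upper bound, as we do in the last part of Theorem 2. Theorem 3 is statistical: every sampled loss is convex and is revealed in full.

## B Omitted Proofs for Section 3.1

### B.1 Proof of Lemma 1

Let $J$ be the dimension of the space of polynomials of total degree at most $\ell$. No nonzero polynomial vanishes on $(0,1)^p$, so evaluations at some $J$ distinct points of this set form a basis of the dual space. By continuity, the interpolation matrix remains invertible when these points vary in small disjoint closed cubes. The weights are then continuous functions of $(u,u_1,\dots,u_J)$ on a compact set, and hence bounded. ∎

We record a consequence. Let $\ell=\ell_\beta$ and let $\phi$ be $\beta$-Hölder. A stencil reproduces the Taylor polynomial of $\phi$ at $x$, and the remainder on the cell has norm $O(h^\beta)$. Therefore
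$$\Big\|\sum_ja_{tj}\phi(X_{tj})-\phi(x)\Big\|\le Ch^\beta.\tag{2}$$

### B.2 Proof of Lemma 2

The length $N_j$ of list $j$ is binomial with success probability $p_j\ge ch^p$. Since $\mathbb E[1/(N_j+1)]\le1/((n+1)p_j)$,
$$\mathbb E\frac1{N+1}\le\sum_j\mathbb E\frac1{N_j+1}\le\frac C{nh^p}.\tag{3}$$

Condition on all contexts. The stencils are disjoint, so the outcomes in stencil $t$ are independent of $w_t$. Hence $\mathbb E[\hat g_t\mid w_t]=\bar g(x,w_t)+b_t(w_t)$. Also $\|\hat g_t\|\le\Lambda$.

Let $u$ minimize $R(x,\cdot)$, and put $D_t=\mathbb E\|w_t-u\|^2$. Since projection is nonexpansive,
$$\mathbb E\langle\bar g(x,w_t),w_t-u\rangle\le\frac{D_t-D_{t+1}}{2\eta_t}+\frac{\eta_t\Lambda^2}2+\mathbb E\langle b_t(w_t),u-w_t\rangle.\tag{4}$$
The left side is at least $\mathbb E\,\mathcal E(x,w_t)$. For $N\ge1$, summing over $t$ and using Jensen's inequality bounds the excess risk of the average by $B+\Lambda/\sqrt N$. For $N=0$, the excess risk is at most one. In both cases it is at most $B+\Lambda\sqrt{2/(N+1)}$. Taking expectations and using (3) completes the proof. ∎

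### B.3 Proof of Theorem 1

**Upper bounds.** By (2), $\|b_t(w)\|\le Ch^\beta$. Part (i) follows from Lemma 2.

For part (ii), we use the weighted averaging argument of [18]. By strong convexity, the left side of (4) is at least $\mathbb E\,\mathcal E(x,w_t)+\lambda D_t/2$. By Young's inequality, the last term of (4) is at most $Ch^{2\beta}/\lambda+\lambda D_t/4$. Hence
$$\mathbb E\,\mathcal E(x,w_t)\le\frac\lambda8\big[(t-1)D_t-(t+1)D_{t+1}\big]+\frac{2\Lambda^2}{\lambda(t+1)}+\frac{Ch^{2\beta}}\lambda.$$
Multiply by $t$, sum, and divide by $N(N+1)/2$. The first term telescopes to a nonpositive number, so the weighted average has expected excess risk at most
$$\frac{4\Lambda^2}{\lambda(N+1)}+\frac{Ch^{2\beta}}\lambda.$$
This also holds for $N=0$, because $\mathcal E\le1/(2\lambda)$. Now apply (3).

**Lower bounds.** We use the classical hypercube argument. Fix a $C^\infty$ function $\chi:\mathbb R^p\to[0,1]$ that equals one on $\|\zeta\|\le1/4$ and zero on $\|\zeta\|\ge1/2$. Partition $\mathcal X$ into cells of side $r=1/\lceil n^{1/(2\beta+p)}\rceil$ with centers $c_j$.

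Let $X$ be uniform, $\mathcal W=[-\frac12,\frac12]$, and $Z\in\{\pm\frac12\}$ with
$$\mathbb E[Z\mid X=x]=\varepsilon\sum_j\sigma_j\chi\big((x-c_j)/r\big),\qquad\varepsilon=cr^\beta,\quad\sigma_j\in\{\pm1\}.$$
For small $c$, the loss $-zw$ satisfies both assumptions. The $1$-strongly convex loss $(w-z)^2/2$ satisfies Assumption 1.

Flipping one sign changes the law of the sample by KL divergence $O(nr^p\varepsilon^2)$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. If $\|x-c_j\|\le r/4$, the excess risks of any decision under the two values of $\sigma_j$ sum to $\varepsilon$ for the first loss, and to at least $\varepsilon^2$ for the second. These balls cover a constant fraction of $\mathcal X$. Averaging over signs gives regret $\Omega(\varepsilon)$ and $\Omega(\varepsilon^2)$, respectively. ∎

## C Omitted Proofs for Section 3.2

### C.1 Proof of Theorem 2

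**Analysis for degree zero.** Condition on the cell to which each sample belongs. Within a cell $Q$, the algorithm is unbiased stochastic gradient descent on $\mathbb E[R(X,\cdot)\mid X\in Q]$. The calculation in Appendix B.2 gives
$$\mathrm{Reg}_n\le C(nh^p)^{-1/2}+\mu_1\sum_QA_Q,\qquad A_Q=\min_w\int_Q\mathcal E(x',w)\,dx'.$$

Let $w^*(x)$ minimize $R(x,\cdot)$. For $x,x'$ in the same cell, Assumption 2 gives $\mathcal E(x',w^*(x))\le Ch^{\min\{\beta,1\}}$. This settles the case $\beta\le1$.

Now let $\beta>1$ and $s=\min\{\beta,2\}$. The cells touching the boundary have total volume at most $2ph$, so they contribute $O(h^2)$. The remaining cells, if any, form $I=[h,1-h]^p$.

For $x\in I$ and $\|u\|_\infty\le h$, Assumption 2 yields
$$R(x+u,w)+R(x-u,w)-2R(x,w)\le Ch^s.$$
Taking $w=w^*(x)$ gives
$$\mathcal E(x+u,w^*(x))+\mathcal E(x-u,w^*(x))\le Ch^s+\delta_u(x)-\delta_u(x-u),$$
where $\delta_u(x)=R^*(x)-R^*(x+u)$. Both terms on the left are nonnegative. Moreover, $Q\subseteq x+[-h,h]^p$ whenever $x\in Q$. Use $w^*(x)$ in the definition of $A_Q$ and average over $x\in Q$ to obtain
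$$\sum_{Q\subseteq I}A_Q\le h^{-p}\int_{[-h,h]^p}\Big(Ch^s+\int_I\delta_u-\int_{I-u}\delta_u\Big)\,du.$$
The function $R^*$ is a minimum of $\sqrt p$-Lipschitz functions, so $|\delta_u|\le ph$. The symmetric difference of $I$ and $I-u$ has volume at most $2ph$. The last display is therefore $O(h^s+h^2)=O(h^s)$.

**Analysis for degree $\ell_\beta$.** Assume $\kappa<\infty$. For a fixed stencil, let
$$\Delta(w)=\sum_ja_{tj}R(X_{tj},w)-R(x,w).$$
By (2), $|\Delta|\le Ch^\beta$ on $\mathcal W$. The derivative of $\Delta$ along segments is given by $b_t$, which is $(\Lambda+1)\kappa$-Lipschitz. For $w,u\in\mathcal W$ and $\tau\in(0,1]$, it follows that
$$\tau\langle b_t(w),u-w\rangle\le\Delta(w+\tau(u-w))-\Delta(w)+\tfrac12(\Lambda+1)\kappa\tau^2.$$
Taking $\tau=\sqrt{h^\beta/\kappa}$ verifies the condition of Lemma 2 with $B=C\sqrt{\kappa h^\beta}$.

The choices $h\asymp n^{-1/(2\min\{\beta,2\}+p)}$ and $h\asymp(\kappa n)^{-1/(\beta+p)}$ give the two terms of (1).

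**Analysis in dimension $d$.** We work in the affine hull of $\mathcal W$, whose dimension is at most $d$. Fix $\gamma\in(0,1)$. Attach to each sample an independent point $U$ uniform on $\mathcal W$, and run Stencil SGD with degree $\ell_\beta$ on the loss $f((1-\gamma)w+\gamma U;z)$. This changes each risk by at most $\gamma$. The interpolation error becomes
$$\tilde\Delta(w)=\mathbb E_U\Delta((1-\gamma)w+\gamma U).$$

For $\sigma\in[0,1]$, the set $(1-\sigma)\mathcal W+\sigma u$ lies in both $\mathcal W$ and $\mathcal W+\sigma(u-w)$. The uniform laws on the latter two sets therefore have total variation distance at most $1-(1-\sigma)^d\le d\sigma$. Taking $\sigma=\tau(1-\gamma)/\gamma$ for small $\tau>0$ gives
$$|\tilde\Delta(w+\tau(u-w))-\tilde\Delta(w)|\le Cdh^\beta\tau/\gamma.$$

Divide by $\tau$ and let $\tau\downarrow0$. Convex Lipschitz functions are differentiable almost everywhere. By dominated convergence, the difference quotient thus tends to $\langle\tilde b_t(w),u-w\rangle$, where $\tilde b_t$ is the bias for the modified loss. Lemma 2 gives
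$$\mathrm{Reg}_n\lesssim\gamma+dh^\beta/\gamma+(nh^p)^{-1/2}.$$
If $dh^\beta<1$, choose $\gamma=\sqrt{dh^\beta}$. This yields the previous bound with $d$ in place of $\kappa$. If $dh^\beta\ge1$, that bound is trivial. ∎

### C.2 Proof of Corollary 1

Condition on the first half of the sample. For each candidate $\hat w$, the variables $f(\hat w(X_i);Z_i)-f(w_1;Z_i)$ on the second half are i.i.d. and lie in $[-1,1]$. Their mean is the conditional regret of $\hat w$ plus a constant common to all candidates.

There are $O(\log^2n)$ candidates. By Hoeffding's inequality, selection adds $O(\sqrt{\log\log n/n})=O(\rho_n(\beta))$ to the expected regret, which is absorbed in each claimed rate. Once $n$ exceeds a constant, the pool contains the required degree. It also contains the required width up to a constant factor, since each rate is attained with $h\ge1/n$. For bounded $n$ the claim is trivial. ∎

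## D Omitted Proofs for Section 4

### D.1 Proof of Lemma 3

(i) The mask $M$ is convex, nonnegative and $1$-Lipschitz, and it is at most one on $\mathcal Y$. The Moreau envelope of a convex $1$-Lipschitz function is convex and $1$-Lipschitz, has a $(1/\theta)$-Lipschitz gradient, and satisfies $M-\theta/2\le M^\theta\le M$ [19, Chapters 6 and 10]. Nonnegativity is immediate from the definition.

(ii) Write $y=\sum_{\pi'}c_{\pi'}v_{\pi'}$ as a convex combination. Then $\langle v_{\pi'},y\rangle\le c_{\pi'}+n/q$ for every $\pi'$, and so
$$\langle v_\pi,y\rangle\le M(y)\le\frac nq+\sum_{\pi'}c_{\pi'}\mathbf 1\{\pi'(\alpha)=\pi(\alpha)\}.$$
Since $\Pr_\alpha[\pi'(\alpha)=\pi(\alpha)]=\langle v_\pi,v_{\pi'}\rangle$, the last sum has mean $\langle v_\pi,y\rangle$. Hence $\mathbb E|M(y)-\langle v_\pi,y\rangle|\le n/q\le\theta/2$. Passing to $M^\theta$ adds at most $\theta/2$.

(iii) The values of a uniform polynomial of degree at most $n$ at any $n+1$ distinct points are independent and uniform. Given the shares, the value of $\pi$ at each unobserved point is therefore uniform. For every $\pi'$, the conditional mean of $\langle v_\pi,v_{\pi'}\rangle$ is thus at most $(n+1)/q\le2n/q$. The bound extends to $\mathcal Y$ by linearity. ∎

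### D.2 Proof of Theorem 3

For $\beta\le2$, the linear example in Appendix B.3 proves the claim. Assume from now on that $\beta>2$. Replacing $\kappa$ by $\bar\kappa$ leaves (1) unchanged, so we may assume $\kappa=\bar\kappa<\infty$.

It suffices to construct an instance whose diameter, Lipschitz constant and Hölder constant are $O(1)$, and whose gradients are $O(\kappa)$-Lipschitz. Rescaling the norm and the loss by constants then gives the required normalization.

**Step 1: Parameters.** Let
$$r_*=\max\{n^{-1/(4+p)},(\kappa n)^{-1/(\beta+p)}\},$$
so that $nr_*^p\min\{r_*^4,\kappa r_*^\beta\}=1$. Set
$$r=\frac1{\lceil1/r_*\rceil},\qquad\varepsilon=\frac{\min\{r^2,\sqrt{\kappa r^\beta}\}}{100},\qquad m=\lceil\varepsilon^{-2}\rceil,\qquad\theta_k=\frac{4^k\varepsilon}\kappa\quad(k\ge0).$$
Since $r_*/2\le r\le r_*\le1$, we have
$$\frac{nr^p}m\le10^{-4},\qquad\theta_0\le10^{-2},\qquad\varepsilon\asymp(nr_*^p)^{-1/2}=\mathfrak r_n(\beta,\kappa).\tag{5}$$
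By Bertrand's postulate, choose a prime $q\in[2n/\theta_0,4n/\theta_0]$. Lemma 3 then applies to every $\theta_k$.

Partition $\mathcal X$ into $S=r^{-p}$ cells with centers $c_j$. Let $j(x)$ be the index of the cell containing $x$, and write $\zeta_j=(x-c_j)/r$.

With $\chi$ as in Appendix B.3, define
$$\omega(\zeta)=\chi(\zeta)-\chi(2\zeta),\qquad\omega_0=\chi,\qquad\omega_k(\zeta)=\omega(2^{-k}\zeta)\quad(k\ge1).$$
The functions $\omega_k$ are nonnegative and sum to one. On the support of $\omega_k$ we have $\|\zeta\|\le2^{k-1}$, and also $\|\zeta\|\ge2^{k-3}$ if $k\ge1$. In particular, only indices with $2^kr\le8\sqrt p$ occur below. Moreover, $\chi(\zeta_j)=0$ unless $j=j(x)$.

**Step 2: The instance.** A decision is $w=(\xi,y_1,\dots,y_m)$, where $\xi$ lies in the probability simplex on $[S]$ and each $y_i\in\mathcal Y$. We use the norm
$$\|w\|^2=\|\xi\|^2+\Big\|\sum_j\xi_j\,(c_j,\|c_j\|^2)\Big\|^2+\frac1m\sum_i\|y_i\|^2.$$
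This norm comes from an inner product, so the space is isometric to Euclidean space of dimension $d=S+mq^2$. The decision set has diameter $O(1)$. Since $\varepsilon\gtrsim n^{-1/2}$, we have $d\lesssim n^4\kappa^2$.

The distribution is indexed by secret polynomials $\pi_{ji}$, for $j\le S$ and $i\le m$. The context $X$ is uniform. The outcome $Z$ consists of:

- a copy of $X$;
- one share of each $\pi_{ji}$, which defines a mask $M_{ji}$;
- a uniform index $I\in[m]$ and the entire polynomial $\pi_{j(X),I}$.

The evaluation points and $I$ are drawn independently of one another and of $X$.

Let $\psi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. Define
$$t_j=6\xi_j-4,\qquad L_x(\xi)=\|x\|^2+\sum_j\xi_j\big(\|c_j\|^2-2\langle x,c_j\rangle\big),$$
$$\Psi_k(\zeta,t,s)=\psi(t-s)+16\|\zeta\|^2\psi(t+s)+\mathbf 1\{k=0\}\,s.$$
On the simplex, $L_x(\xi)=\sum_j\xi_j\|x-c_j\|^2$. For an outcome containing the context $x$, the loss is
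$$f(w;Z)=L_x(\xi)+\frac\varepsilon m\sum_{j,i,k}\omega_k(\zeta_j)\,\Psi_k\big(\zeta_j,t_j,M_{ji}^{\theta_k}(y_i)\big)-\varepsilon\,\chi(\zeta_{j(x)})\,\langle v_{\pi_{j(x),I}},y_I\rangle.\tag{6}$$
This is a fixed function of $(w,Z)$, common to all choices of the secrets.

We will use the following *gating property*. If $\xi_j\le1/2$ and $s\in[0,1]$, then $\psi$ and $\psi'$ vanish at $t_j\pm s$. At most one index $j$ has $\xi_j>1/2$.

**Step 3: Convexity and smoothness of the loss.** The first and last terms of (6) are affine. They are $O(1)$-Lipschitz by the choice of norm and because $\varepsilon\sqrt m\le\sqrt2$.

Each $\Psi_k$ is jointly convex in $(t,s)$. It is also nondecreasing in $s\ge0$ whenever $\omega_k(\zeta)>0$:

- For $k=0$, this follows from $0\le\psi'\le1$.
- For $k\ge1$, we have $16\|\zeta\|^2\ge1$ and $\psi'(t+s)\ge\psi'(t-s)\ge0$.

Substituting the affine function $t_j$ and the nonnegative convex function $M_{ji}^{\theta_k}$ therefore preserves convexity. Thus $f$ is convex.

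The map $(\xi_j,y_i)\mapsto\psi(t_j\pm M_{ji}^{\theta_k}(y_i))$ is $\sqrt{37}$-Lipschitz, and its gradient is $(37+1/\theta_k)$-Lipschitz. Whenever $\omega_k(\zeta_j)>0$, the coefficients of these two maps satisfy
$$\varepsilon(1+16\|\zeta_j\|^2)\le\min\{1+p,\ 5\kappa\theta_k\}.$$
After multiplication by their coefficients, the maps are thus $O(1)$-Lipschitz with $O(\kappa)$-Lipschitz gradients. The same holds for $\varepsilon M_{ji}^{\theta_0}$.

These bounds are preserved by the convex combination over $k$. By the Cauchy–Schwarz inequality, they are also preserved in our norm by the average over $i$. Finally, consider the sum over $j$. At any two decisions, gating leaves at most two indices with nonzero $\psi$-terms, and only $j(x)$ contributes a term $\varepsilon M_{ji}^{\theta_0}$. Hence $f$ is $O(1)$-Lipschitz with an $O(\kappa)$-Lipschitz gradient.

**Step 4: Hölder smoothness of the risk.** Fix $w$, and let $s_{ji}=\langle v_{\pi_{ji}},y_i\rangle\in[0,1]$. Abbreviate $M_{ji}^{\theta_k}(y_i)$ to $M_{ji}^k$. Taking expectations in (6) gives
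$$\begin{aligned}R(x,w)=L_x(\xi)&+\frac\varepsilon m\sum_{j,i,k}\omega_k(\zeta_j)\,\mathbb E\big[\psi(t_j-M_{ji}^k)+16\|\zeta_j\|^2\psi(t_j+M_{ji}^k)\big]\\&+\frac\varepsilon m\sum_{j,i}\chi(\zeta_j)\big(\mathbb EM_{ji}^0-s_{ji}\big).\end{aligned}\tag{7}$$
Compare this with
$$R^\circ(x,w)=L_x(\xi)+\frac\varepsilon m\sum_{j,i}\big[\psi(t_j-s_{ji})+16\|\zeta_j\|^2\psi(t_j+s_{ji})\big].$$
By gating and $\varepsilon\le r^2$, the function $R^\circ$ is a quadratic polynomial in $x$ with $O(1)$ coefficients.

Let $j_0$ maximize $\xi_j$. The laws of the masks do not depend on $x$. By gating, Lemma 3(ii) and the Lipschitz property of $\psi$,
$$R-R^\circ=\varepsilon\sum_k\omega_k(\zeta_{j_0})\big(e_k+16\|\zeta_{j_0}\|^2e_k'\big)+\varepsilon\sum_j\chi(\zeta_j)\,e_j'',$$
where $|e_k|,|e_k'|\le\theta_k$ and $|e_j''|\le\theta_0$, and none of these numbers depends on $x$.

Every term in this expression has the form $A\,\Omega((x-c_j)/\tau)$ with $\tau=2^kr\in[r,8\sqrt p]$. Here $\Omega$ is one of the four smooth, compactly supported functions $\chi$, $\omega$, $\|\cdot\|^2\chi$ and $\|\cdot\|^2\omega$. The amplitude satisfies
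$$|A|\le16\cdot4^k\varepsilon\theta_k=\frac{16\,\varepsilon^2\tau^4}{\kappa r^4}\le\tau^4\min\{1,r^{\beta-4}\}\le C\tau^\beta.$$
The last inequality uses $\tau\le8\sqrt p$ if $\beta\le4$, and $r\le\tau$ if $\beta>4$.

By scaling, each term is $\beta$-Hölder up to a constant factor. Each point lies in the supports of $O(1)$ terms, so comparing derivatives at two points involves only $O(1)$ terms. Hence $R(\cdot,w)$ is $\beta$-Hölder up to a constant factor, uniformly in $w$.

**Step 5: Good decisions must correlate with the secrets.** Suppose $\|x-c_j\|\le r/8$. Put
$$\nu=16\|\zeta_j\|^2\le\tfrac14,\qquad\Phi(t,s)=\psi(t-s)+\nu\,\psi(t+s),\qquad\bar s_j=\frac1m\sum_is_{ji}.$$
Here $\omega_0(\zeta_j)=1$. Dropping the nonnegative $\psi$-terms of the other cells from (7) and applying Lemma 3(ii) gives
$$R(x,w)\ge L_x(\xi)+\frac\varepsilon m\sum_i\Phi(t_j,s_{ji})-3\varepsilon\theta_0.$$

Every other center is at distance at least $7r/8$ from $x$, so
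$$L_x(\xi)\ge\|x-c_j\|^2+\tfrac34r^2(1-\xi_j).$$
The function $\Phi$ is $\frac54$-Lipschitz in $t$, and $2-t_j=6(1-\xi_j)$. For $s\in[0,1]$, this gives
$$\Phi(t_j,s)\ge\Phi(2,s)-\tfrac{15}2(1-\xi_j),\qquad\Phi(2,s)=\tfrac32(1+\nu)-(1-\nu)s.$$
Let $K_x=\|x-c_j\|^2+\frac32\varepsilon(1+\nu)$. Since $\frac{15}2\varepsilon\le\frac34r^2$, we conclude that
$$R(x,w)\ge K_x-\varepsilon(1-\nu)\bar s_j-3\varepsilon\theta_0.$$

Now consider the decision with $\xi_j=1$ and $y_i=v_{\pi_{ji}}$ for all $i$. The terms of the other cells vanish, so (7) gives
$$R^*(x)\le K_x-\varepsilon(1-\nu)+3\varepsilon\theta_0.$$
Subtracting,
$$\mathcal E(x,w)\ge\tfrac34\varepsilon(1-\bar s_j)-6\varepsilon\theta_0.\tag{8}$$

**Step 6: The secrets remain hidden.** Draw the polynomials $\pi_{ji}$ independently and uniformly. Call $(j,i)$ *revealed* if some sample has $j(X)=j$ and $I=i$. By (5), this has probability at most $nr^p/m\le10^{-4}$.

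Condition on the contexts and indices of all samples, and suppose $(j,i)$ is not revealed. The data then consist of $n$ shares of $\pi_{ji}$ and variables independent of both $\pi_{ji}$ and these shares. By Lemma 3(iii), the learner's decision at any fixed query satisfies $\mathbb E\,s_{ji}\le2n/q\le\theta_0$. Removing the conditioning gives
$$\mathbb E\,\bar s_j\le10^{-4}+10^{-2}.$$

By (8), the expected excess risk is at least $\varepsilon/2$ at every $x$ within distance $r/8$ of a center. These points cover a constant fraction of $\mathcal X$, and the excess risk is nonnegative elsewhere. The regret averaged over the secrets is therefore $\Omega(\varepsilon)$, so the same bound holds for some fixed choice of secrets. By (5), this is $\Omega(\mathfrak r_n(\beta,\kappa))$. ∎
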